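# How many candidates are needed to make the randomized cup hard to manipulate even approximately?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cup election is easy for a coalition of weighted voters to manipulate. If the draw is made at random after the votes are cast, then maximizing a candidate's probability of winning becomes NP-hard at 7 candidates. However, the known reduction only separates a probability of 9/315 from one of 8/315. We ask: *How many candidates are needed before it is hard to tell almost certain victory from almost certain defeat?* We show that, if P ≠ NP, the least number of candidates at which it is NP-hard to tell an optimal winning probability of at least 1 − ε from one of at most ε is Θ(ε⁻¹ log ε⁻¹). This holds whether the coalition wants the candidate to win or to lose. The hardness proof uses cups whose size is a power of two, and its constant is very large. The matching easiness result holds for every balanced cup, and has all manipulators cast the same vote. We also determine the threshold that Conitzer, Lang and Sandholm left open: exact destructive manipulation of the randomized cup is in P for up to 6 candidates and NP-complete for 7.

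## 1 Introduction

Voters can often obtain a better outcome by misreporting their preferences. One defense, proposed by Bartholdi, Tovey and Trick [1], is to use a protocol under which a useful misreport is hard to compute. Conitzer and Sandholm [3] showed that this is possible with a constant number of candidates when the manipulators are a coalition of weighted voters. Conitzer, Lang and Sandholm [2, 4] then found, for nine protocols, the number of candidates at which it becomes hard to make a given candidate win.

One of these protocols, the *randomized cup*, runs a knockout competition whose draw is chosen after the voting. It becomes hard at 7 candidates. Because its outcome is a lottery, this number tells only part of the story. In the 7-candidate reduction of [3], a coalition that solves an instance of PARTITION raises its candidate's chances from 8/315 to 9/315. A coalition willing to give up a third of a percentage point has nothing hard to compute there.

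This leads to our question: *Can computational hardness hide nearly all of a candidate's probability of winning, and if so, how many candidates does that take?* We show that it can. With m candidates, where m is a large power of two, it is NP-hard to tell an optimum of 1 − O((log m)/m) from an optimum of at most 1/m. The term (log m)/m is optimal up to a constant factor unless P = NP. We also show that exact destructive manipulation becomes hard at 7 candidates. This is the one threshold left undetermined in [2], and to our knowledge it has not been settled since.

Earlier work on approximate manipulation, such as [9, 10], approximates the number or weight of manipulators needed under a deterministic protocol. Here the coalition is fixed and the probability is approximated. The closest work in technique is that of Fischer, Procaccia and Samorodnitsky [5] and of Long and Wagner [7]. They study cups with independent random leaves, and use the oscillation of the winner's distribution on three cyclically ordered classes to show that such cups can elect poor candidates. We borrow this dynamical view, including the use of very unequal class sizes to control when a class prevails. Our task is to make the dynamics detect whether the coalition has solved PARTITION, and then remember the answer, however the coalition votes.

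Section 2 reviews the protocol and Section 3 defines the problems. Section 4 contains the results, and Section 5 concludes.

## 2 The randomized cup protocol

There are m ≥ 2 candidates. A *vote* is a linear order on them with a positive integer weight, written in binary. Candidate x *beats* y if more weight ranks x above y than y above x. Ties are resolved by a choice fixed in advance for each pair; our reductions never produce ties. The relation "beats" is a *tournament* T.

A *cup* is a binary tree with m leaves in which every internal node has two children. It is required to be *balanced*: leaf depths differ by at most one. If m is a power of two, all leaves have the same depth. A *draw* is a bijection from candidates to leaves. At each internal node the candidates from the two children meet, and the one that beats the other advances. In the *randomized cup* the draw is uniformly random.

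We fix a candidate p and write π(T) for its probability of winning. The candidates that beat p are its *rivals*. The *opposing subtrees* of p in a draw are the subtrees hanging off the path from p to the root. Thus p wins exactly when no opposing subtree is won by a rival. In particular, raising p in a vote never lowers π.

## 3 Manipulating an election approximately

An instance consists of the nonmanipulators' weighted votes, the manipulators' weights, and p. A *manipulation* assigns a vote to each manipulator. Let π_max and π_min be the largest and smallest values of π over all manipulations. The number of candidates and the tree are constants, so a given manipulation can be evaluated in polynomial time.

**Definition 1** [2]. *In* CONSTRUCTIVE CW-MANIPULATION *(CW stands for coalitional weighted), we are also given a number r and must decide whether π_max > r. In* DESTRUCTIVE CW-MANIPULATION *we must decide whether π_min < r.*

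Both problems are in NP. Their approximate versions are as follows.

**Definition 2.** *Fix 0 < ε ≤ δ ≤ 1/4. In* CONSTRUCTIVE (ε, δ)-MANIPULATION *we must answer yes if π_max ≥ 1 − ε and no if π_max ≤ δ. In* DESTRUCTIVE (ε, δ)-MANIPULATION *we must answer yes if π_min ≤ δ and no if π_min ≥ 1 − ε. On other instances any answer is allowed.*

## 4 Complexity of manipulation

We start from the following known results.

**Theorem 1** [2, 3]. *For the randomized cup,* CONSTRUCTIVE CW-MANIPULATION *is in* P *for at most 6 candidates and* NP-*complete for 7. If the draw is known in advance, both problems of Definition 1 are in* P *for any number of candidates.*

We treat approximate manipulation first and exact destructive manipulation second. In each case hardness precedes easiness. We write log for the logarithm to base 2.

### 4.1 New results on the complexity of *approximate* manipulation

#### 4.1.1 Hardness results

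**Theorem 2.** *There is a constant M such that, for all 0 < ε ≤ δ ≤ 1/4 and every power of two m ≥ M ε⁻¹ ln(1/δ), both* CONSTRUCTIVE *and* DESTRUCTIVE (ε, δ)-MANIPULATION *of the randomized cup are* NP-*hard with m candidates.*

We reduce from PARTITION, which is NP-complete [6]: given positive integers wᵢ with sum 2K, decide whether some of them sum to K.

Let T\* be a tournament with disjoint nonempty sets A, B, C such that all of A beats all of B, all of B beats all of C, and all of C beats all of A. A *variant* of T\* is obtained by reversing some of the pairs that join two of these sets. A variant is *broken* if every triple in A × B × C contains a reversed pair. The first lemma extends the triangle used in [3] from single candidates to sets.

**Lemma 1.** *Given T\* and an instance of* PARTITION, *one can construct in polynomial time an election with the following properties. If a partition exists, some manipulation produces T\*. Otherwise every manipulation produces a broken variant of T\*.*

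**Proof.** The manipulators have weights 2wᵢ, with total 4K. We prescribe the nonmanipulators' margin of x over y, that is, the weight ranking x above y minus the weight ranking y above x. It is 1 − 4K on A × B, and 1 on B × C and on C × A. On every other pair it is 4K + 1 in favor of the winner in T\*.

These odd margins can be realized by McGarvey's method [8]. Start with any vote of weight 1. Adding the votes (x, y, z₁, …, z_{m−2}) and (z_{m−2}, …, z₁, x, y), each with weight j, raises the margin of x over y by 2j and changes no other pair.

Every manipulation produces a variant of T\*. For (a, b, c) ∈ A × B × C, candidate a beats b exactly when all manipulators rank a above b. Each of "b beats c" and "c beats a" holds exactly when manipulators of total weight at least 2K support it.

If a partition exists, let one half rank the three sets in the order A, B, C and the other half in the order C, A, B. This produces T\*. Conversely, suppose that a beats b, b beats c and c beats a. All manipulators rank a above b, so none ranks both b above c and c above a. These two groups of supporters are disjoint and each has weight at least 2K, so they give a partition. ∎

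It remains to find T\* for which breaking moves π from one extreme to the other. We first work with cups whose leaves are sampled independently.

**Independent leaves.** Let μ be a probability distribution on a finite or countable tournament. Let μ_t be the distribution of the winner of a cup with 2^t leaves sampled independently from μ. A candidate that meets a copy of itself advances. As in [5, 7],

$$\mu_{t+1}(x)=2\mu_t(x)\Big(1-\tfrac12\mu_t(x)-\mu_t(\{y: y\text{ beats }x\})\Big).\tag{1}$$

For a set Q we write Q(t) = μ_t(Q), and call this the *mass of Q at time t*.

**Lemma 2.** *Let P and Q be disjoint sets of candidates.*

*(a) Q(t+1) ≤ 2Q(t). If all of P beats all of Q and P(t) ≥ 7/8, then Q(t+1) ≤ Q(t)/4.*

*(b) If members of Q lose only to members of P ∪ Q, then for s ≤ t,*

$$Q(t)\ \ge\ \big(1-\exp(-2^{t-s}Q(s))\big)\Big(1-2\sum_{s\le j<t}P(j)\Big).$$

*(c) If μ and ν are at total variation distance τ, then μ_t and ν_t are at distance at most 2^t τ.*

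**Proof.** (a) For Q to win, one finalist must be in Q. Under the additional hypothesis, the other must be outside P.

(b) We may assume that the last factor is positive. We have

$$Q(j+1)\ge Q(j)\big(2-Q(j)-2P(j)\big)\ge f(Q(j))\,(1-2P(j)),$$

where f(z) = 1 − (1 − z)². On [0, 1] the function f is increasing, and f(cz) ≥ c f(z) for 0 ≤ c ≤ 1. By induction,

$$Q(t)\ge \big(1-(1-Q(s))^{2^{t-s}}\big)\prod_{s\le j<t}(1-2P(j)),$$

which implies the claim.

(c) Couple the two cups leaf by leaf. ∎

A *design* is a finite or countable list of classes, including A, B and C, with positive masses that sum to 1 and a specified winner for every two classes. We always have A beating B, B beating C and C beating A. An *intact population* replaces each class by a nonempty finite set of candidates that share its mass equally. Pairs within a class are oriented arbitrarily. A *broken population* is a broken variant of an intact one. All estimates below are uniform over the intact and broken populations of the design in question.

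The design is built in three steps. First, we make breaking lower a certain survival probability by a small constant. Second, we turn this into a long delay in the rise of a class W. Third, we add classes that remember permanently whether W was late.

**Step 1: a small difference.** The *base design* has classes A, B, C of mass α each, and classes F₁, F₂, F₃ that share the remaining mass in the ratio 1 : 1 : 2. Among the Fᵢ, the higher index wins. Class A beats F₁ and F₂, and class B beats F₁. All other matches between A, B, C and the Fᵢ are won by the Fᵢ.

**Lemma 3.** *There are α > 0, positive numbers λ_A, λ_B, λ_C with sum 1, and numbers σ₁ > σ₀ ≥ 0 such that*

$$\sigma=\sum_{X\in\{A,B,C\}}\lambda_X\prod_{t\ge0}(1-X(t))$$

*equals σ₁ in every intact population of the base design, and is at most σ₀ in every broken one.*

**Proof.** In an intact population the class masses evolve independently of the class sizes, so σ has a single value σ₁. We compare a broken population with the intact one on the same candidates.

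Put α = 16^{−J} and let J → ∞. Since F₃ beats every other class,

$$X(t)\le(3/4)^{2^t}\qquad\text{for }X\in\{A,B,C\}.\tag{2}$$

Restricting the products to t < J therefore changes them by o(α²). The restricted product is the probability that X wins none of J independent cups of heights 0, …, J − 1. Use the same leaves in both populations, and call a leaf *special* if it lies in A ∪ B ∪ C. Three or more special leaves occur with probability at most (3α2^J)³ = o(α²).

Otherwise, the two experiments can differ only if there are exactly two special leaves, they meet, and their pair has been reversed. Say that they are x ∈ X and y ∈ Y, where (X, Y) is one of (A, B), (B, C), (C, A). Then x advances in the intact population and y in the broken one. Let ρ_{XY} be the fraction of pairs in X × Y that are reversed.

Put θ_A = 1/2, θ_B = 1/4 and θ_C = 0. A member of X beats the winner of a subtree without special leaves exactly when it beats every leaf of that subtree, and it beats a random nonspecial leaf with probability θ_X. Fix a node of height t + 1 in the cup of height n. The probability that such x and y are the only special leaves, that they meet at this node, and that x would go on to win the cup is

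$$\rho_{XY}\,\alpha^2(1-3\alpha)^{2^J-3}\cdot2\cdot4^t(\theta_X\theta_Y)^{2^t-1}\,\theta_X^{2^n-2^{t+1}},$$

where 0⁰ = 1. There are 2^{n−t−1} such nodes. Summing over t < n < J gives ρ_{XY} α² (E_{XY} + o(1)), where

$$E_{XY}=\sum_{t\ge0}2\cdot4^t(\theta_X\theta_Y)^{2^t-1}G_X(t+1),\qquad G_X(s)=\sum_{j\ge0}2^j\theta_X^{2^s(2^j-1)}.$$

The same calculation applies to y. Hence

$$\sigma_1-\sigma=\alpha^2\sum_{(X,Y)}\rho_{XY}\,(\lambda_YE_{YX}-\lambda_XE_{XY})+o(\alpha^2).\tag{3}$$

We choose the λ's so that all three brackets are positive. For a small κ > 0, let

$$\lambda_A=\frac{1+\kappa}{G_A(1)},\qquad\lambda_B=\frac{1-\kappa}{G_B(1)},\qquad\lambda_C=1.$$

If X or Y is C, then E_{XY} = 2G_X(1). Also G_C(1) = 1. So the brackets for (B, C) and (C, A) both equal 2κ. At κ = 0, the bracket for (A, B) is

$$\sum_{t\ge1}2\cdot4^t\,8^{1-2^t}\left(\frac{G_B(t+1)}{G_B(1)}-\frac{G_A(t+1)}{G_A(1)}\right).$$

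Each G_X is nonincreasing and at least 1. Moreover G_A(1) ≥ 3/2 and G_A(2) = G_B(1) ≤ Σ_j 8^{−j} = 8/7. Every parenthesis is therefore at least 7/8 − 16/21 > 0, and the bracket remains positive for small κ. Fix such a κ and scale the λ's to have sum 1.

In a broken population a random triple always contains a reversed pair, so ρ_{AB} + ρ_{BC} + ρ_{CA} ≥ 1. For a sufficiently large fixed J, (3) is thus bounded below by a positive constant. ∎

**Step 2: a long delay.** Fix the constants of Lemma 3. Put ℓ_j = log(1 + σ_j) and γ = (ℓ₁ − ℓ₀)/3. For a large integer L, set

$$v=2^{-L},\qquad N=\Big\lfloor \tfrac12L(L-1)+3L-\tfrac12(\ell_0+\ell_1)L\Big\rfloor,\qquad t_1=N,\qquad t_{i+1}=t_i+30+i.$$

The *full design* adds these classes:

- V_A, V_B, V_C, where V_X has mass λ_X v;
- Z, of mass v;
- W, of mass v²;
- S₁, S₂, …, where Sᵢ has mass 2^{−tᵢ}.

Write V for the union of the V_X, S for the union of the Sᵢ, and Γ for the union of the base classes. The new classes have total mass at most 3v, and the base masses are scaled proportionally to fill the remainder.

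In the list Γ, V_A, V_B, V_C, Z, W, S₁, S₂, …, a later entry beats an earlier one, with these exceptions:

- X beats V_X, for X = A, B, C;
- Γ beats W;
- W beats S₁, and Sᵢ beats Sᵢ₊₁ for every i.

For the first L rounds, W survives essentially only by meeting V or Z. The small difference of Lemma 3 affects the mass of V, and so it affects W once in each of these rounds.

**Lemma 4.** *As L → ∞, the following hold in the full design.*

*(a) Σ_{t<3L} W(t) = o(1).*

*(b) Σ_{3L≤t≤N} Γ(t) = o(1).*

*(c) For large L, we have W(3L) ≥ 2^{3L−N+γL} in intact populations and W(3L) ≤ 2^{3L−N−γL} in broken ones.*

**Proof.** The other classes that W beats are V, Z and S₁. Therefore

$$W(t+1)=2^{t+1-L}q_t\,W(t),\qquad q_t=2^{L-t}\big(\tfrac12W(t)+V(t)+Z(t)+S_1(t)\big),$$

and so

$$\log W(L)=-2L-\tfrac12L(L-1)+\sum_{t<L}\log q_t.\tag{4}$$

By Lemma 2(a), W(t) + S(t) ≤ 2^{t+1}v² and q_t ≤ 3. By (4) and Lemma 2(a), we also have W(t) + S(t) ≤ 2^{t−L²/2+O(L)} for t ≥ L. Using the first bound for t < L and the second afterwards, the sum of W(t) + S(t) over t ≤ 0.4L² is o(1). This proves (a).

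The only other classes that beat Z are W and the Sᵢ. So Lemma 2(b) gives

$$Z(t)\ge\big(1-\exp(-2^{t-L})\big)(1-o(1))\qquad\text{for }t\le0.4L^2.\tag{5}$$

In particular, Z(t) ≥ 7/8 for 2L ≤ t ≤ 0.4L². In each of these rounds the mass of Γ shrinks by a factor of at least 4, and in each later round it at most doubles. Hence Γ(t) ≤ 4^{−L} for 3L ≤ t ≤ L². Since N ≤ L², this proves (b).

For (c), let X°(s) and σ refer to the base population on its own. Let x ∈ V_X. The only base candidates that beat x are those in X. By Lemma 2(a) and (c), the parenthesis in (1) at time s differs from 1 − X°(s) by at most 6v2^s. Both numbers lie in [0, 1], so their products over s < t differ by at most 6v2^t. Together with (2), this shows that

$$V(t)=2^{t-L}(\sigma+o(1))\qquad\text{for }\sqrt L\le t\le L-\sqrt L.$$

In the same range, (5) and Lemma 2(a) give Z(t) = 2^{t−L}(1 + o(1)). Thus q_t = 1 + σ + o(1) there. For the other O(√L) values of t < L we have 1/2 ≤ q_t ≤ 3, using (5). So the sum in (4) is L log(1 + σ) + o(L).

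For L ≤ t < 3L, the ratio W(t+1)/W(t) lies between 2Z(t) and 2. By (5) it is at least 1, and it is 2 − o(1) once t ≥ L + √L. Consequently

$$\log W(3L)=-\tfrac12L(L-1)+L\log(1+\sigma)+o(L).$$

Part (c) follows from Lemma 3 and the definitions of N and γ. ∎

**Step 3: permanent memory.** If unopposed, Sᵢ becomes common at about time tᵢ. If W arrives before S₁, it suppresses S₁. Then S₂ flourishes and suppresses S₃, and so on. If W is late, the odd classes flourish instead.

Call Sᵢ *strong* if i is even and the population is intact, or i is odd and the population is broken. Call the other Sᵢ *weak*. In a broken population, call W weak as well. Let η = 2^{−20}.

**Lemma 5.** *For sufficiently large L, every intact or broken population has the following properties. The total mass u(t) of the weak classes satisfies Σ_{t≥0} u(t) ≤ η. The total mass of the strong classes is at least 1 − 3η at every time t ≥ t₂ + 4.*

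**Proof.** We use induction on τ. Assume Σ_{t<τ} u(t) ≤ η, which is trivial for τ = 0. We prove Σ_{t≤τ} u(t) ≤ η. All times considered are at most τ, and no error term depends on τ.

For strong S_j, let U_j = S_j ∪ S_{j+2} ∪ S_{j+4} ∪ ⋯. Its members lose only to each other and to weak classes. By Lemma 2(b),

$$U_j(t)\ge(1-e^{-16})(1-2\eta)\ge1-3\eta\qquad\text{for }t\ge t_j+4.\tag{6}$$

We now bound each weak class using Lemma 2(a).

*Case 1: Sᵢ with i ≥ 2.* There are four periods.

1. Up to time t_{i−1} + 4, we have Sᵢ(t) ≤ 2^{t−tᵢ} ≤ 2^{−25−i}.
2. During the next 51 + 2i rounds, up to time t_{i+1} − 4, the mass of Sᵢ₊₁ is at most 1/16. The rest of U_{i−1} beats Sᵢ and has mass at least 7/8. So Sᵢ shrinks by a factor of at least 4 per round.
3. During the next 71 + 2i rounds, up to time t_{i+3} + 4, it at most doubles per round. Since 71 + 2i ≤ 2(51 + 2i), the resulting bound stays below 2^{−25−i}.
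4. From then on it shrinks by a factor of at least 4 per round, because all of U_{i+3} beats it.

Its total over time is bounded by four geometric sums, each at most 2 · 2^{−25−i}. The total over all i ≥ 2 is at most 2^{−23}.

*Case 2: W in a broken population.* Times before 3L contribute o(1), by Lemma 4(a). After that, W(t) ≤ 2^{t−N−γL} by Lemma 4(c). From time t₃ + 4 = N + 67 on, U₃ makes W shrink by a factor of at least 4 per round. The total is o(1).

*Case 3: S₁ in an intact population.* The other classes that beat W are Γ, S₂, S₃, …. By Lemma 4(b), their masses over the times 3L ≤ t < N sum to at most 2^{−30} + o(1). Apply Lemma 2(b) with s = 3L and use Lemma 4(c). This gives W(t) ≥ 7/8 for N − γL + 4 ≤ t ≤ N.

Up to the first integer time in this interval, S₁(t) ≤ 2^{t−N} ≤ 2^{5−γL}. Within the interval, S₁ shrinks by a factor of at least 4 per round. It then at most doubles for 100 rounds, until time t₄ + 4, after which U₄ makes it shrink again. The total is O(2^{−γL}) = o(1).

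Altogether Σ_{t≤τ} u(t) ≤ 2^{−23} + o(1) ≤ η, which completes the induction. The second claim is (6) with j = 1 or j = 2. ∎

**From independent leaves to draws.** We now fix L. The design, and hence all constants below, no longer vary.

**Lemma 6.** *There is a constant M₀ ≥ 1 such that, whenever m = 2^d ≥ M₀ and 3 ≤ k ≤ d, there are tournaments T⁺ and T⁻ on m candidates, with sets A, B, C as above, such that:*

- *π(T⁺) ≥ 1 − M₀k/m, and every broken variant of T⁺ has π ≤ 2^{−k};*
- *π(T⁻) ≤ 2^{−k}, and every broken variant of T⁻ has π ≥ 1 − M₀k/m.*

**Proof.** Throughout, m is sufficiently large. Let h = ⌊d/8⌋, H = ⌊d/4⌋ and ω = η2^{−h}. There are three kinds of candidates.

- Each class Q of the full design, with mass μ(Q), receives ⌊(1 − ω)μ(Q)(m − k)⌋ candidates.
- There are k rivals.
- The remaining candidates, at least ω(m − k) of them, form a set *Top* that contains p.

Top beats all classes of the design, and p beats the rest of Top. Let P be the union of the Sᵢ with i even in the case of T⁺, and with i odd in the case of T⁻. The rivals lose to P and beat all other nonrivals. Pairs not yet specified are oriented arbitrarily.

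Consider T⁺, T⁻, or a broken variant of either. We must show that π ≥ 1 − O(k/m) if the classes in P are strong, and that π ≤ 2^{−k} if they are weak.

For the analysis, add one imaginary candidate to each empty class. This gives a population μ of the design. Let ν be (1 − ω)μ plus ω times the uniform distribution on Top. Since Top beats the whole design, ν_t(P) = (1 − ω)^{2^t} P(t). The total variation distance from ν to the uniform distribution on the m real candidates is at most

$$k/m+\sum_Q\min\{1/m,\mu(Q)\}=O(d/m),$$

because μ(Sᵢ) ≤ 2^{−i}. So if ξ is uniform on all but at most d of the real candidates, Lemma 2(c) gives

$$\xi_t(P)=(1-\omega)^{2^t}P(t)+O(dm^{-3/4})\qquad\text{for }t\le H.\tag{7}$$

We also use the following sampling fact. If n leaves are filled without replacement from at least n² candidates, then any event has at most twice its probability under sampling with replacement. Indeed, the latter produces no repetition with probability at least 1/2.

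*Case 1: the classes in P are strong.* Fix a rival b, and let ξ be uniform on the candidates other than b and p. By (7) and Lemma 5,

$$\xi_t(P)\ge1-5\eta\ge1-2^{-17}\qquad\text{for }t_2+4\le t\le h.$$

The lowest common ancestor of b and p has height t + 1 with probability 2^t/(m − 1). Condition on such positions for b and p. To eliminate p, the rival b must avoid P in its first min{t, h} matches. With independent leaves its opponents are independent, with distributions ξ₀, ξ₁, …. By the sampling fact, b avoids P with probability O(2^{−17 min{t,h}}). So b eliminates p with probability

$$O\Big(\frac1m\sum_{t<d}2^{\,t-17\min\{t,h\}}\Big)=O(1/m).$$

Summing over the k rivals gives π ≥ 1 − O(k/m).

*Case 2: the classes in P are weak.* Call the subtrees of height H *blocks*. We set aside two exceptional events.

- Some subtree of height H − 2 contains no member of Top. This has probability at most m exp(−ω2^{H−3}) = o(1/m).
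- The rivals occupy at most k − 2 blocks. When they are placed one at a time, two of them must land in blocks already containing a rival. This has probability at most k²(k2^H/(m − k))² = o(1/m).

Suppose neither event occurs. Then no block contains three rivals, and at least k − 2 rivals are the only rival in their block.

We claim that every block is won by a rival or by a member of Top. Suppose some other candidate x wins a block. Consider the subtree of height H − 2 containing x, and the two subtrees that supply its last two opponents in the block. Each contains a member of Top, yet none is won by one. So each contains a rival, a contradiction.

Rivals beat all of Top. Hence p can win only if no rival wins a block, and then each lone rival must meet a member of P within its block.

To bound the probability of this last event, condition only on positions of the rivals that occupy at least k − 1 blocks, and select k − 2 lone rivals. Let ξ be uniform on the nonrivals. If the other leaves of these k − 2 blocks were sampled independently from ξ, the blocks would be independent. By (7) and Lemma 5, each selected rival would meet P with probability at most Σ_{t<H} ξ_t(P) ≤ 2η. Fewer than k2^H ≤ √(m − k) leaves are involved, so the sampling fact gives

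$$\pi\le2(2\eta)^{k-2}+o(1/m)\le2^{-k}.$$

The last inequality uses 3 ≤ k ≤ d. ∎

**Proof of Theorem 2.** Take M = 3M₀ and k = ⌈log(1/δ)⌉ + 1. Then 3 ≤ k ≤ 3 ln(1/δ) and 2^k ≤ 4/δ ≤ 4/ε ≤ m. So Lemma 6 applies, with M₀k/m ≤ ε and 2^{−k} ≤ δ. Apply Lemma 1 to T⁺ for the constructive problem and to T⁻ for the destructive problem. ∎

Taking k = d in Lemma 6 gives the gap between 1 − O((log m)/m) and 1/m stated in the introduction.

#### 4.1.2 Easiness results

With fewer candidates, it suffices to try one simple manipulation.

- For the constructive problem, let D be the set of candidates that p beats when all manipulators rank p first. Let R consist of the other candidates besides p. All manipulators cast one vote of the form (p, D, R).
- For the destructive problem, define D and R in the same way with p ranked last. All manipulators cast one vote of the form (R, D, p).

The order within D and within R is arbitrary. We call this the *greedy manipulation*.

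**Theorem 3.** *Let 0 < ε ≤ δ ≤ 1/4 and m ≤ 10⁻⁴ ε⁻¹ ln(1/δ). For every balanced tree with m leaves, both* CONSTRUCTIVE *and* DESTRUCTIVE (ε, δ)-MANIPULATION *can be solved by evaluating the greedy manipulation. Therefore both are in* P.

The reason is that a candidate who almost always wins has few rivals, each of whom loses to many nonrivals. There is then a fair chance that every rival loses its first match.

**Lemma 7.** *Let ε²m ≤ 10⁻⁴ and π(T) ≥ 1 − ε. Let R be the set of rivals of p in T, and D the set of candidates that p beats in T. Let T′ be a tournament in which p beats all of D, and which retains every win in T of a member of D over a member of R. Then π(T′) ≥ ½ e^{−72εm}.*

**Proof.** Let k = |R|; we may assume k ≥ 1. For b ∈ R, let n_b be k plus the number of members of D that beat b in T. Note that n_b < m.

In a balanced tree, the sizes of sibling subtrees differ by a factor of at most 2. In particular, the sibling of a leaf is a leaf or a pair of leaves. It follows that at least two thirds of the leaves have a leaf as their sibling.

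Fix b, and suppose that p is drawn to such a leaf. Take the smallest subtree containing p whose number of leaves s is at least max{2, m/(6n_b)}. Sizes grow by a factor of at most 3 along the path to the root, so either s = 2 or s ≤ m/(2n_b).

This subtree contains b with probability (s − 1)/(m − 1) ≥ 1/(12n_b). Given this, a union bound shows that with probability at least 1/2 its other s − 2 leaves contain no other rival and nobody who beats b. In that case b eliminates p. So in T, the rival b eliminates p with probability at least 1/(36n_b). These events are disjoint for different b, and therefore

$$\sum_{b\in R}\frac m{n_b}\le36\varepsilon m.\tag{8}$$

In particular, k ≤ 36εm and n_b ≥ 1/(36ε). Both k/n_b and k²/m are thus at most 1296ε²m < 1/6.

Now consider T′. Partition the leaves into maximal subtrees with at most three leaves. The sibling subtree of any leaf lies in the same part as that leaf. The members of R are drawn to different parts with probability at least 1 − k(k − 1)/(m − 1) ≥ 1/2.

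Given such positions, fill the leaves of their sibling subtrees one at a time. There are at most two for each b. Each such leaf receives a member of D that beats b with conditional probability at least

$$\frac{n_b-3k}{m}\ge\frac{n_b}{2m}\ge e^{-m/n_b}.$$

If this happens every time, all members of R lose their first match and p wins. The bound follows from (8). ∎

**Proof of Theorem 3.** We have ε²m ≤ 10⁻⁴ ε ln(1/ε) ≤ 10⁻⁴, and ½ e^{−72εm} > ½ √δ ≥ δ.

For the constructive problem, suppose π_max ≥ 1 − ε. Let T come from an optimal manipulation, in which we may assume that everyone ranks p first. Let T′ come from the greedy manipulation. Lemma 7 applies and gives π(T′) > δ. So it is correct to answer yes exactly when the greedy manipulation gives a probability above δ.

For the destructive problem, let T come from the greedy manipulation. The wins of p over D and of D over R in T occur against the votes of all manipulators, so they persist under every manipulation. If π(T) ≥ 1 − ε, then Lemma 7 gives π_min > δ and we may answer no. Otherwise π_min < 1 − ε and we may answer yes. ∎

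Theorems 2 and 3 together answer our question.

**Corollary 1.** *Assume* P ≠ NP. *For 0 < ε ≤ δ ≤ 1/4, the least number of candidates at which* CONSTRUCTIVE (ε, δ)-MANIPULATION *of the randomized cup is* NP-*hard is Θ(ε⁻¹ log δ⁻¹). The same holds for the destructive problem.*

### 4.2 New results on the complexity of *exact destructive* manipulation

#### 4.2.1 Hardness result

Here we use the seven candidates of Conitzer and Sandholm [3], with the coalition's triangle reversed.

**Theorem 4.** *For the randomized cup,* DESTRUCTIVE CW-MANIPULATION *is* NP-*complete for m = 7 and for every power of two m ≥ 8.*

**Proof.** The tournament T\* has candidates p, a₀, a₁, a₂, b₀, b₁, b₂ and m − 7 *fillers*. Indices are taken modulo 3. The rivals of p are the bᵢ. Fillers beat all aᵢ and bᵢ. Candidate aᵢ beats aᵢ₊₁ and bᵢ, and loses to the other two rivals. Finally, bᵢ₊₁ beats bᵢ. Take A = {a₀}, B = {a₁} and C = {a₂}. We show that every broken variant has a strictly larger π than T\*. Lemma 1, with r = π(T\*) + 1/m!, then completes the proof.

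An opposing subtree that contains a filler is won by a filler. For the stated values of m, one without fillers has at most four leaves. An opposing subtree with three leaves occurs only when m = 7 and the sizes are (1, 2, 3). If it contains two of the aᵢ, another opposing subtree contains only rivals, and p loses regardless. So a match between two of the aᵢ matters only as a first-round match in a four-leaf opposing subtree without fillers. A draw contains at most one such match, so the effects of the three reversals add up. By symmetry, it suffices to consider letting a₁ beat a₀.

This reversal affects p only if no other opposing subtree is won by a rival. It helps p if the other first-round match of the subtree is won by b₁, that is, if this match is {b₁, a₂} or {b₁, b₀}. It hurts p if that match is {b₀, a₂} or {b₀, b₂}.

For both {b₁, a₂} and {b₀, a₂}, each of the two remaining rivals must share an opposing subtree with a filler. These cases account for equally many draws.

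For {b₀, b₂}, the remaining rival b₁ must share an opposing subtree with a filler. For {b₁, b₀}, the remaining rival b₂ must either do the same or form a two-leaf opposing subtree with a₂. The latter is possible, since some leaf has opposing subtrees of sizes 2 and 4. So the reversal gains p more draws than it loses. ∎

For m = 7, each reversal gains 16 draws. In T\* itself, p wins 48 draws with opposing sizes (1, 2, 3), another 48 with sizes (2, 4), and none with sizes (1, 1, 4). With j reversals, π is therefore (96 + 16j)/7! = (6 + j)/315. This gives the figures in the introduction.

#### 4.2.2 Easiness result

As in the easiness proofs of [2], we show that the manipulators need not split their votes.

**Theorem 5.** *For every balanced tree with at most 6 leaves, π_min is attained by a manipulation in which all manipulators vote identically. Therefore* DESTRUCTIVE CW-MANIPULATION *is in* P *for at most 6 candidates.*

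**Proof.** Take an optimal manipulation in which everyone ranks p last. The candidates other than p form two *sides*: the rivals R and the rest D. Call a pair *open* if the coalition can decide it either way. We reorient open pairs, without increasing π, until all of them agree with a single order of the form (R, D, p). The coalition produces the resulting tournament by voting that order, and can find it by trying all m! orders.

Every opposing subtree has at most four leaves. If one has more than two, the list of sizes is (1, 3), (1, 1, 3), (2, 3) or (1, 4).

*Pairs between the sides.* Reversing a pair in favor of a rival never changes the winning side of an opposing subtree from R to D. This is clear if one side has at most one member in the subtree, or if the pair can meet only in its final. Otherwise the subtree has two first-round matches, both between the sides, and we are reversing one of them. Then either D won both before the change, or R wins both after it. So we may orient all open pairs between the sides in favor of R.

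*Pairs within a side.* Let X be one side and Y the other, and hold fixed all pairs not inside X. We claim that an optimal orientation of the open pairs in X agrees with a linear order. Applying the claim to D and then to R finishes the proof. The claim is trivial if |X| ≤ 2 or Y is empty, so assume otherwise.

Call a match within X *critical* in a draw if its winner next meets a member of Y in the same opposing subtree. This does not depend on the pairs inside X. A draw has at most one critical match, and no other match within X affects whether p wins. Let n(x, y) count the draws in which the match between x and y is critical and p wins if x advances. The number of draws won by p is a constant plus the sum of n(x, y) over the pairs in X with x beating y.

It suffices to find a function φ with n(x, y) − n(y, x) = φ(x) − φ(y), since ranking X by increasing φ is then optimal. For x ∈ X and z ∈ Y, let χ(x, z) be 1 if their match is won by the member of D, and 0 otherwise.

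*Case 1: Y = {z}.* Every permutation of X that preserves χ(·, z) preserves n. So n(x, y) − n(y, x) is zero when χ(x, z) = χ(y, z), and has a common value c when χ(x, z) = 1 and χ(y, z) = 0. Take φ(x) = c χ(x, z).

*Case 2: Y = {z, z′}.* Then m = 6 and X = {x, y, u}. Draws with sizes (1, 1, 3) contribute nothing to n(x, y), because the two single leaves come from different sides. The other draws contribute constant multiples of the following expressions.

- For sizes (2, 3): χ(x, z)χ(u, z′) + χ(x, z′)χ(u, z).
- For sizes (1, 4) with the single leaf in Y, which requires Y = D: χ(x, z)χ(u, z) + χ(x, z′)χ(u, z′).
- For sizes (1, 4) with u as the single leaf: χ(x, z\*), where z\* is the winner between z and z′.

The first two expressions are symmetric in x and u, so they depend only on y. The third depends only on x. Thus n(x, y) = f(x) + g(y) for some functions f and g, and we take φ = f − g. ∎

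## 5 Conclusions and future research

For a randomized protocol, the number of candidates needed for hardness depends on how much probability is at stake. For the randomized cup we determined this dependence up to a constant factor for 0 < ε ≤ δ ≤ 1/4, assuming P ≠ NP. Below the threshold, up to that factor, one common vote distinguishes the two extremes. Above it, for cups whose size is a power of two, no polynomial-time algorithm does. The tables collect the results, with asterisks on those proved here.

| Number of candidates | 2 | 3–6 | 7 |
|---|---|---|---|
| *constructive* | P | P | NP-c |
| *destructive* | P | P\* | NP-c\* |

Complexity of exact CW-MANIPULATION of the randomized cup

| Number of candidates | at most 10⁻⁴ ε⁻¹ ln(1/δ) | a power of two, at least M ε⁻¹ ln(1/δ) |
|---|---|---|
| *constructive* | P\* | NP-hard\* |
| *destructive* | P\* | NP-hard\* |

Complexity of (ε, δ)-MANIPULATION of the randomized cup, for 0 < ε ≤ δ ≤ 1/4

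Our constant M is far too large to say anything about elections of practical size, and it would be useful to know the largest hard gap for, say, 16 or 32 candidates. Apart from m = 7, our hardness proofs cover only powers of two, so other balanced trees remain to be treated. Finally, like the results of [2, 3], ours are worst-case results that rely on large weights. We do not know whether a comparable gap is hard for a single unweighted manipulator when the number of candidates is unbounded.
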